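# A Deterministic Near-Optimal EPTAS for Cardinality Constrained Multiple Knapsack with Arbitrary Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [APPROX, 2024], Doron-Arad, Kulik and Shachnai gave a randomized efficient polynomial time approximation scheme (EPTAS) for *cardinality constrained multiple knapsack* (CMK) with identical bins. The bound on its running time is triply exponential in a power of $1/\varepsilon$. This leaves two questions: are identical bins needed, and what is the right dependence on $\varepsilon$?

We give a deterministic EPTAS for CMK in which every bin has its own capacity and its own cardinality bound. Its running time is $2^{O(\varepsilon^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon))}$ plus a polynomial in the input size. Under the Exponential Time Hypothesis, the exponent is optimal up to its logarithmic factors, even for two identical bins. For $m$ identical bins we also give a deterministic polynomial-time $(1-O(\log^2 m/m))$-approximation. This lowers the number of bins that suffices for a $(1-\varepsilon)$-approximation in fully polynomial time from $\exp(\exp(\varepsilon^{-30}))$ to $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

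## 1 Introduction

We study *cardinality constrained multiple knapsack* (CMK), one of the *separable assignment problems* (SAP) of Fleischer et al. [11]. Each item has a weight and a value. Each bin has a capacity, which limits the total weight placed in it, and a cardinality bound, which limits the number of items. We seek a packing of the largest possible value. An instance is *uniform* if all its bins are identical.

In [6], Doron-Arad, Kulik and Shachnai obtained a randomized EPTAS for uniform CMK. They show that iterative randomized rounding of a configuration LP gives a $(1-\varepsilon)$-approximation once the number of bins $m$ exceeds $\exp(\exp(\varepsilon^{-30}))$. For smaller $m$ they enumerate $(m/\varepsilon)^{O(m^2/\varepsilon^2)}$ cases. The resulting bound is triply exponential, while the known lower bound excludes only a dependence of $2^{o(1/\varepsilon)}$ [15].

Their analysis also treats the bins as interchangeable. In a general instance two bins need not even be comparable, since one may have the larger capacity and the other the larger cardinality bound. We therefore ask:

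> Does CMK have an EPTAS for arbitrary bins, with a running time close to the lower bound?

### 1.1 Related Work

Without cardinality bounds, CMK becomes *multiple knapsack* (MK). Chekuri and Khanna [3] gave a PTAS for MK and excluded an FPTAS for two bins unless P = NP. Jansen gave an EPTAS [13] and later improved its running time to $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$ plus a polynomial [14]. Eberle et al. [7] obtained dynamic approximation schemes. Jansen, Land and Land [15] showed that, under the Exponential Time Hypothesis (ETH), no approximation scheme runs in time $2^{o(1/\varepsilon)}$ times a polynomial, even for two identical bins.

For CMK with arbitrary bins, the best previous guarantee we know of is the ratio $1-1/e$ that follows from [11]. In particular, we know of no previous PTAS. Machine-dependent cardinality bounds have an EPTAS in makespan scheduling [4], but there the loads may exceed the target by a factor of $1+\varepsilon$. If the cardinality bound is replaced by an arbitrary second knapsack constraint then, under standard assumptions, one bin has no EPTAS [17] and identical bins have no PTAS [5].

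Bin packing with a common cardinality bound $k$ has an asymptotic FPTAS [9]. Eisenbrand et al. [8] bounded its additive integrality gap by $O(\log k\log n)$, where $n$ is the number of items.

### 1.2 Our Results

Our main result removes uniformity and randomization from the theorem of [6], and nearly closes the gap in the running time. We write $|\mathcal I|$ for the encoding size of an instance $\mathcal I$.

**Theorem 1.1.** *There is a deterministic algorithm that, given $\varepsilon\in(0,0.1)$ and a CMK instance $\mathcal I$ with arbitrary capacities and cardinality bounds, returns a $(1-\varepsilon)$-approximate solution in time*
$$2^{O\left(\varepsilon^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon)\right)}+|\mathcal I|^{O(1)}.$$

By [15], under ETH the exponent is optimal up to the factor $\log(1/\varepsilon)\log\log(1/\varepsilon)$. It is also smaller than the exponent obtained in [14] for the special case MK.

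Our second result improves the guarantee of [6] for many identical bins, using a different rounding algorithm.

**Theorem 1.2.** *Uniform CMK with $m\ge2$ bins has a deterministic $\left(1-O(\log^2 m/m)\right)$-approximation that runs in time $|\mathcal I|^{O(1)}$.*

Thus $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ bins suffice for a $(1-\varepsilon)$-approximation in polynomial time. The error in Theorem 1.2 is optimal up to a factor of $O(\log^2 m)$ unless P = NP. Indeed, with $3m$ items of unit value and cardinality bound $3$, any ratio above $1-1/(3m)$ decides 3-Partition [12].

### 1.3 Technical Overview

**The Algorithm.** We first round the items to $Q=(\varepsilon^{-1}\log n)^{O(1)}$ types. A basic solution of the configuration LP can then be rounded with a loss of $Q^2$ items, which is harmless unless these items are valuable. We confine the valuable items to a *core* of $Q^{O(1)}$ bins. The algorithm cuts the core into *slots*, matches valuable items to some of the slots, and fills everything else using the LP. The main task is to list a small number of ways to cut the core, one of which is good.

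**Chains.** A slot has both a capacity and a cardinality bound, so linear grouping does not apply directly. The cheap items in the core may span many scales in each coordinate. We empty one suitable bin and move into it all groups of cheap items that are small in both coordinates. Every remaining group is large in some coordinate. We cut it into *packets* in which that coordinate is one of $O(\log Q)$ powers of two. Apart from $O(1/\varepsilon)$ slots that we enumerate, the slots now lie in $O(\log Q)$ totally ordered chains.

**High Level Analysis.** About $1/\varepsilon$ slot sizes per chain suffice. Guessing the sizes and their multiplicities directly would cost $O(\log Q)$ bits per size. An exchange argument lets us choose the sizes with $O(1)$ bits each. A dynamic program on a binary tree needs only $O(\log\log Q)$ bits per multiplicity. The dependence of $Q$ on $\log n$ is absorbed by the polynomial term of the running time.

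**Technical Contribution.** The main new ingredient is the reduction of arbitrary two-parameter bins to few chains, together with the economical search over those chains. Several of our tools are known. The rounding to few types is a variant of the oblivious form [7] of linear grouping [10]. A separate treatment of the largest bins appears in [7, 13], and guessing the value of each value class is due to [3]. Gluing small items was used in [18], and merging rounded tables along a tree was used, for example, in [2].

Theorem 1.2 follows the halving method of Karmarkar and Karp [16], with the item sizes of [8]. It assigns small items by an LP, as in [6, 9]. The dependence on $n$ and $k$ disappears because all small items can be placed in just two ordered classes.

### 1.4 Organization

Section 2 contains definitions. Section 3 describes the algorithm, states the main lemmas and derives Theorem 1.1. The algorithmic lemmas are proved in Section 4, the structure lemma in Section 5, and the reduction to rounded instances in Section 6. Section 7 proves Theorem 1.2.

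## 2 Preliminaries

A CMK instance $\mathcal I$ has a set $I$ of items, with nonnegative rational weights $w(i)$ and values $v(i)$, and a nonempty set $B$ of bins. Bin $b$ has a rational capacity $c_b\ge0$ and an integer bound $k_b\ge1$. For a function or vector $f$ and a set $S$, we write $f(S)$ for the sum of $f$ over $S$. Logarithms are to base $2$ unless a base is shown.

A *box* is a pair $(c,k)$. Boxes are added and compared coordinatewise. A set $C\subseteq I$ *fits* in $(c,k)$ if $(w(C),|C|)\le(c,k)$. A *configuration* of bin $b$ is a set that fits in $(c_b,k_b)$, and $\mathcal C_b$ is the family of these sets. A *solution* chooses pairwise disjoint configurations, one for each bin. Its value is the total value of the chosen items, and $\mathrm{OPT}(\mathcal I)$ is the largest such value.

The *configuration LP* maximizes $\sum_{b}\sum_{C\in\mathcal C_b}v(C)\,\xi_{b,C}$ subject to $\xi\ge0$ and
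$$\sum_{C\in\mathcal C_b}\xi_{b,C}=1\quad(b\in B),\qquad \sum_{b\in B}\ \sum_{C\in\mathcal C_b:\ i\in C}\xi_{b,C}\le1\quad(i\in I).$$
Its optimum is at least $\mathrm{OPT}(\mathcal I)$. By [11], this LP has an FPTAS whenever the single-bin problem has one. For CMK, the single-bin FPTAS is given in [1].

**Lemma 2.1** ([1, 11]). *For every $\delta>0$, a feasible solution of the configuration LP of value at least $(1-\delta)\mathrm{OPT}(\mathcal I)$ can be found deterministically in time $(|\mathcal I|/\delta)^{O(1)}$.*

In the proof of Theorem 1.1 we take $\varepsilon=1/N$ for an integer $N\ge16$. Let $n$ be the number of input items. Set
$$\Lambda=1+\lfloor\log_{1+\varepsilon}(n/\varepsilon)\rfloor,$$
and let $Q$ be the smallest power of two that is at least $\Lambda^2$. Then $N^2\le Q=O(N^2\log^2(nN))$. A *type* is a maximal set of items with the same weight and the same value.

**Definition 2.2.** An instance is *$\varepsilon$-rounded* if it has at most $n$ items, at most $Q$ types, and all its values lie in $[\varepsilon/n,1]$.

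The next lemma, proved in Section 6, lets us work with such instances. Until Section 7, "polynomial" means polynomial in the input size and in $1/\varepsilon$.

**Lemma 2.3.** *Given $\mathcal I$ with $\mathrm{OPT}(\mathcal I)>0$, we can compute in polynomial time $1+\lceil\log n\rceil$ $\varepsilon$-rounded instances whose solutions are also solutions of $\mathcal I$. One of them, $\mathcal I'$, has the following properties.*

1. *$\mathrm{OPT}(\mathcal I')\le1$.*
2. *For every $\eta\ge0$, a solution of value at least $\mathrm{OPT}(\mathcal I')-\eta$ in $\mathcal I'$ is $(1-6\varepsilon-2\eta)$-approximate for $\mathcal I$.*

## 3 The Algorithm

In Sections 3–5 we fix an $\varepsilon$-rounded instance with optimum $\mathrm{OPT}$. All claims about values assume that $\mathrm{OPT}\le1$. Feasibility and running times do not need this assumption.

An item is *valuable* if $v(i)>Q^{-3}$, and it is *sand* if $v(i)\le Q^{-9}$. An item may be neither.

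**The Core.** A bin is *wide* if $k_b\ge Q^3$. In each selection below, we break ties arbitrarily and take all candidates if there are too few. A minimum over an empty set is $0$.

1. Let $A_1$ consist of the $N$ wide bins of largest capacity, and let $c^*=\min_{b\in A_1}c_b$.
2. A wide bin outside $A_1$ is *low* if $c_b\le c^*/Q^3$. Among the bins that are neither low nor in $A_1$, let $K_0$ consist of the $Q^4$ bins of largest capacity.
3. Let $A_2$ consist of the $N$ wide bins of $K_0$ with the largest cardinality bounds, and let $k^*=\min_{b\in A_2}k_b$.

The *core* is $K=A_1\cup K_0$. The bins in $A=A_1\cup A_2$ are the *anchors*.

**Patterns and Chains.** A *pattern* $p$ consists of a type and a box $(c_p,k_p)$. A *packet* of pattern $p$ is a set of $k_p$ items of that type, and $v(p)$ is its value. Let $\gamma=Q^{-6}$. A type with weight $w$ and value $v$ has the following patterns, where powers of two may have negative exponents.

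- **(P1)** If the type is not sand, it has a pattern with box $(w,1)$.
- **(P2)** If it is sand, let $\kappa$ be the power of two with $\gamma/2<\kappa v\le\gamma$. The type has a pattern with box $(\kappa w,\kappa)$, provided that $k^*/Q^{15}\le\kappa\le k^*$.
- **(P3)** If it is sand and $w>0$, let $a$ be the power of two with $\gamma/2<av/w\le\gamma$. The type has a pattern with box $(a,\lfloor a/w\rfloor)$, provided that $c^*/Q^{15}\le a\le c^*$.

Let $\mathcal P$ be the set of these patterns, where patterns from different rules are regarded as distinct. Each type has at most two patterns, and every packet fits in its box. Both $\kappa$ and $a/w$ exceed $Q^3/2$. Hence $\kappa$ is an integer, and the patterns in (P2) and (P3) have $v(p)\in(\gamma/4,\gamma]$.

We partition $\mathcal P$ into *chains*. Patterns from (P1) are grouped by the interval $(2^{-j-1},2^{-j}]$ containing $v$, those from (P2) by $\kappa$, and those from (P3) by $a$. The number of chains is at most
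$$9\log Q+2(15\log Q+1)\le J:=40\log Q.$$
The boxes of a chain $H$ agree in one coordinate. We can therefore fix a linear order $\preceq$ on $H$ along which the boxes are non-decreasing. Patterns of different chains are incomparable. With $\lambda_H=\min_{p\in H}v(p)$, we have
$$Q^{-9}<\lambda_H\le v(p)\le4\lambda_H\qquad(p\in H).\tag{1}$$

We identify a vector $x\in\mathbb Z_{\ge0}^{\mathcal P}$ with a multiset of patterns, and define
$$\mathrm{box}(x)=\sum_p x_p\cdot(c_p,k_p),\qquad \|x\|=\sum_H\lambda_H\,x(H),\qquad \mathrm{tail}_p(x)=\sum_{p'\succeq p}x_{p'}.$$
Writing $t^+=\max\{t,0\}$, we measure how far $y$ is from having room for $x$ by the *deficit*
$$\mathrm{def}(x,y)=\sum_H\lambda_H\max_{p\in H}\big(\mathrm{tail}_p(x)-\mathrm{tail}_p(y)\big)^+.$$

**Observation 3.1.**

1. *We have $\mathrm{def}(x,y)\le\mathrm{def}(x,z)+\mathrm{def}(z,y)$ and $\mathrm{def}(x+x',y+y')\le\mathrm{def}(x,y)+\mathrm{def}(x',y')$.*
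2. *Let $t\ge0$ be an integer with $\mathrm{tail}_p(x)\le\mathrm{tail}_p(y)+t$ for all $p\in H$. Then all but at most $t$ elements of $x$ in $H$ can be mapped injectively to elements of $y$ that are at least as large.*

The first part follows from the definition. For the second, map the $\ell$-th largest element of $x$ to the $(\ell-t)$-th largest element of $y$, for every $\ell>t$.

**Reservations and Placements.** Let $\mathcal R$ consist of $(0,0)$ and the boxes
$$\big(w(1+\varepsilon)^j,\ \lfloor(1+\varepsilon)^{j'}\rfloor\big),$$
where $w$ is an item weight and $j,j'\in\{0,\dots,\Lambda-1\}$. A *reservation* $r$ assigns a box $r_b\in\mathcal R$ to each anchor, and $r_b=(0,0)$ to every other core bin. There are at most $(Q^2+1)^{2N}$ reservations.

A *placement* for $r$ is a family $(y^b)_{b\in K}$ of multisets of patterns such that
$$\mathrm{box}(y^b)+r_b\le(c_b,k_b)\qquad(b\in K).$$
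The elements of $y^b$ are the *slots* of bin $b$. The *profile* of the placement is $y=\sum_b y^b$.

**Definition 3.2.** A solution is *structured*, with reservation $r$, if the following hold.

- All of its valuable items are in the core.
- The content of each $b\in K$ is partitioned into packets and a set of sand items that fits in $r_b$.
- The multisets $x^b$ of the patterns of these packets form a placement for $r$.

The *profile* of the solution is $x=\sum_bx^b$.

**Main Lemmas.** The first lemma shows that structured solutions are nearly optimal.

**Lemma 3.3.** *There is a structured solution of value at least $\mathrm{OPT}-4\varepsilon$.*

Next we restrict each chain to a few patterns. A *marking* is a set $M\subseteq\mathcal P$ that contains, from each chain, the smallest pattern and at most $N$ others. Let $x^{\downarrow M}$ be obtained from $x$ by replacing each element $p$ with the largest $p'\in M$ such that $p'\preceq p$.

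**Lemma 3.4.** *A family $\mathcal M$ of $2^{O(N\log Q)}$ markings can be listed in time $2^{O(N\log Q)}$ times a polynomial, such that the following holds. There are $M\in\mathcal M$ and a structured solution of value at least $\mathrm{OPT}-5\varepsilon$ whose profile $x$ satisfies $\mathrm{def}(x,x^{\downarrow M})\le4\varepsilon$.*

The last two lemmas provide the procedures that cut the core into slots and fill them. Let $\Gamma$ stand for a quantity of the form
$$\Gamma=2^{O(N\log Q\log\log Q+\log^2Q)}.$$

**Lemma 3.5.** *There is a procedure $\mathsf{Place}(r,M)$ that, in time $\Gamma$ times a polynomial, lists at most $\Gamma$ placements for $r$, each with $Q^{O(1)}$ slots. If some placement for $r$ has a profile $z$ supported on $M$ with $\|z\|\le1$, then some listed placement has a profile $y$ with $\mathrm{def}(z,y)\le\varepsilon$.*

**Lemma 3.6.** *There is a polynomial-time procedure $\mathsf{Fill}$ that turns a reservation $r$ and a placement for $r$ with $Q^{O(1)}$ slots into a solution. Let $y$ be the profile of the placement. If some structured solution with reservation $r$ has value $V$ and profile $x$, then the returned value is at least $V-4\,\mathrm{def}(x,y)-2\varepsilon$.*

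> **Algorithm 1: Place and Fill**
>
> *Input:* an $\varepsilon$-rounded instance. *Output:* a solution.
>
> 1. Compute the core, the anchors, the chains and the family $\mathcal M$.
> 2. For every reservation $r$ and every $M\in\mathcal M$, run $\mathsf{Place}(r,M)$ and apply $\mathsf{Fill}$ to each listed placement.
> 3. Return the best solution found, or the empty solution if there is none.

**Proof of Theorem 1.1.** Take the marking $M$ and the structured solution of Lemma 3.4. Let $r$ be its reservation and $x$ its profile. The multisets $(x^b)^{\downarrow M}$ form a placement for $r$ with profile $z=x^{\downarrow M}$, and $\|z\|=\|x\|\le1$ by (1).

By Lemma 3.5 and Observation 3.1, $\mathsf{Place}(r,M)$ lists a placement whose profile $y$ has $\mathrm{def}(x,y)\le5\varepsilon$. By Lemma 3.6, Algorithm 1 obtains value at least
$$\mathrm{OPT}-5\varepsilon-20\varepsilon-2\varepsilon=\mathrm{OPT}-27\varepsilon.$$
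We run it on every instance from Lemma 2.3 and keep the solution of largest original value. This is a $(1-60\varepsilon)$-approximation, so for a target error $\varepsilon_0$ we take $N=\lceil60/\varepsilon_0\rceil$.

The running time is $\Gamma$ times a polynomial. If $\log n\le N^2$, then $Q=N^{O(1)}$ and $\Gamma=2^{O(N\log N\log\log N)}$. Otherwise $N<\sqrt{\log n}$ and $Q=(\log n)^{O(1)}$, so
$$\Gamma\le2^{O(\sqrt{\log n}\,(\log\log n)^2)}\le n^{O(1)}.$$
In both cases the time is at most $2^{O(N\log N\log\log N)}\cdot|\mathcal I|^{O(1)}$. The inequality $XY\le X^2+Y^2$ gives the additive form. ∎

## 4 The Analysis

### 4.1 The Proof of Lemma 3.4

Split each chain into *tiers* according to $\lfloor\log_{1+\varepsilon}v(p)\rfloor$. By (1), a chain has at most $2+\log_{1+\varepsilon}4\le2N$ tiers. Thus there are at most $G=2NJ$ tiers in all. Let $\sigma(p)$ be the total value of all items of the type of $p$.

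**The family.** A *budget vector* assigns to each tier $U$ a nonnegative multiple $\beta_U$ of $1/G$, with $\sum_U\beta_U\le4$. There are at most $\binom{5G}{G}=2^{O(N\log Q)}$ such vectors. Each of them gives a marking, as follows.

First spread the budget of each tier $U$ over its patterns in increasing order, by setting
$$\nu(p)=\min\Big\{\sigma(p),\ \beta_U-\sum_{p'\in U,\ p'\prec p}\nu(p')\Big\}\qquad(p\in U).$$
Then $\nu(\mathcal P)\le4$. In each chain $H$, mark the smallest pattern. For $\ell=1,\dots,N$, also mark the smallest $p\in H$ with $\sum_{p'\preceq p}\nu(p')\ge\ell\varepsilon\,\nu(H)$.

Every set $R$ of consecutive unmarked patterns of $H$ satisfies
$$\nu(R)\le\varepsilon\,\nu(H).\tag{2}$$
Otherwise the running sum of $\nu$ would first reach one of the $N$ thresholds inside $R$. Let $\mathcal M$ be the family of markings obtained in this way.

**The solution.** Start with the solution of Lemma 3.3 and repeat the following exchange for as long as possible. Take a packet of pattern $p$ and a pattern $p'\prec p$ in the same tier, such that at least $k_{p'}$ items of the type of $p'$ are unpacked. Replace the packet by a packet of pattern $p'$ made of these items.

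Boxes do not grow, so the solution stays feasible and structured. Each exchange moves a packet down its chain, so the process ends. Each packet stays in its tier throughout, so its final value is at least its initial value divided by $1+\varepsilon$. The total loss is therefore at most $\varepsilon$. Let $x$ be the final profile.

**Claim 4.1.** *Some budget vector gives $\nu(p)\ge x_p\,v(p)$ for all $p\in\mathcal P$.*

*Proof.* If $x(U)=0$, let $\beta'_U=0$. Otherwise let $p_U$ be the largest pattern of $U$ with $x_{p_U}>0$, and let
$$\beta'_U=x_{p_U}v(p_U)+\sum_{p\in U,\ p\prec p_U}\sigma(p).$$
Consider $p\in U$ with $p\prec p_U$. Since no exchange is possible, fewer than $k_p$ items of its type are unpacked. Their total value is $0$ under (P1), and less than $\gamma$ under (P2) or (P3). Also, $x_{p_U}v(p_U)$ is at most the packed value of the type of $p_U$.

Thus every term of $\beta'_U$ exceeds the packed value of the corresponding type by at most $\gamma$. There are at most $Q$ types, each with at most two patterns, so
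$$\sum_U\beta'_U\le2(1+Q\gamma)\le3.$$
Rounding each $\beta'_U$ up to a multiple of $1/G$ therefore gives a budget vector.

We always have $x_pv(p)\le\sigma(p)$. For this budget vector, $\nu(p)=\sigma(p)$ for the patterns $p\prec p_U$ of $U$, and $\nu(p_U)\ge x_{p_U}v(p_U)$. All other patterns have $x_p=0$. ∎

Let $M$ be the marking of this budget vector, and let $p\in H$. The difference $\mathrm{tail}_p(x)-\mathrm{tail}_p(x^{\downarrow M})$ counts the elements of $x$ that are at least $p$ but are rounded to below $p$. All of them lie in one set $R$ of consecutive unmarked patterns. By (1), Claim 4.1 and (2),
$$\lambda_H\big(\mathrm{tail}_p(x)-\mathrm{tail}_p(x^{\downarrow M})\big)\le\sum_{p'\in R}x_{p'}v(p')\le\varepsilon\,\nu(H).$$
Taking the maximum over $p\in H$ and summing over the chains gives $\mathrm{def}(x,x^{\downarrow M})\le4\varepsilon$. ∎

### 4.2 The Proof of Lemma 3.5

Take a balanced binary tree whose leaves are the core bins. Since $|K|\le2Q^4$, it has at most $h=5\log Q$ levels. In this proof we also use placements on subsets of $K$, defined in the same way as before.

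Call a vector $y$ *coarse* if it is supported on $M$ and every chain $H$ has an integer $g\in[1,Q^9]$ such that $g$ divides all entries of $y$ in $H$ and $y(H)\le gNh$. A chain has at most $N+1$ marked patterns. Hence the number of coarse vectors is at most
$$\left(Q^9\binom{Nh+N+1}{N+1}\right)^{J}\le\Big(Q^9\big(e(h+1)\big)^{N+1}\Big)^J=2^{O(\log^2Q+N\log Q\log\log Q)}.\tag{3}$$

For a multiset $z$ supported on $M$, define its *compression* $\widehat z$ on each chain $H$ by
$$g=\max\Big\{1,\Big\lceil\frac{z(H)}{Nh}\Big\rceil\Big\},\qquad \mathrm{tail}_p(\widehat z)=g\Big\lfloor\frac{\mathrm{tail}_p(z)}{g}\Big\rfloor\quad(p\in H).$$
The new tails are monotone and change only where the old tails change. So $\widehat z$ is a nonnegative integer vector supported on $M$.

**Claim 4.2.** *We have $\|\widehat z\|\le\|z\|$ and $\mathrm{def}(z,\widehat z)\le\|z\|/(Nh)$. If $\|z\|\le1$, then $\widehat z$ is coarse. A placement with profile $z$ can be turned into a placement on the same bins with profile $\widehat z$.*

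*Proof.* No tail increases, and each tail in $H$ decreases by at most $g-1\le z(H)/(Nh)$. This gives the two inequalities.

The entries of $\widehat z$ in $H$ are multiples of $g$, and their sum is at most $z(H)\le gNh$. If $\|z\|\le1$, then $z(H)\le Q^9$ by (1), so $g\le Q^9$ and $\widehat z$ is coarse.

Finally, Observation 3.1(2) with $t=0$ maps the elements of $\widehat z$ to distinct slots of $z$ that are at least as large. Shrink these slots accordingly and delete the others. ∎

**The procedure.** For each node we compute a table of coarse vectors. Each vector is stored with one placement, on the bins below the node, that has this vector as its profile.

- The table of a leaf $b$ contains all coarse $y$ with $\mathrm{box}(y)+r_b\le(c_b,k_b)$.
- At an internal node, take every pair $y_1,y_2$ from the tables of its two children. If the compression of $y_1+y_2$ is coarse, store it with the placement given by Claim 4.2.

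We output the table of the root. The bounds on the time and the output size follow from (3). A coarse vector has at most $JQ^9Nh=Q^{O(1)}$ elements.

Now let $(z^b)_{b\in K}$ be a placement as in the lemma. For a node $u$, let $z^u$ be the sum of $z^b$ over the leaves below $u$, so that $\|z^u\|\le1$. We show by induction that if the subtree of $u$ has at most $\ell$ levels, then its table contains a vector $y^u$ with
$$\|y^u\|\le\|z^u\|,\qquad \mathrm{def}(z^u,y^u)\le\frac{\ell\,\|z^u\|}{Nh}.$$

For a leaf, take the compression of $z^u$. For a node with children $u_1,u_2$, take the compression of $y^{u_1}+y^{u_2}$. This sum has norm at most $\|z^u\|\le1$, so its compression is coarse, is stored, and has norm at most $\|z^u\|$. By Observation 3.1(1) and Claim 4.2,
$$\mathrm{def}(z^u,y^u)\le\frac{(\ell-1)\big(\|z^{u_1}\|+\|z^{u_2}\|\big)}{Nh}+\frac{\|z^u\|}{Nh}=\frac{\ell\,\|z^u\|}{Nh}.$$
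At the root we may take $\ell=h$, so the deficit is at most $\varepsilon$. ∎

### 4.3 The Proof of Lemma 3.6

We first show that the LP alone handles the items that are not valuable.

**Lemma 4.3.** *Let $\mathcal J$ be a CMK instance with at most $Q$ types and all values at most $Q^{-3}$. A solution of value at least $(1-\varepsilon)\mathrm{OPT}(\mathcal J)-1/Q$ can be found in polynomial time.*

*Proof.* Apply Lemma 2.1 with $\delta=\varepsilon$, and keep only the variables in the support of the returned solution. Replace the item constraints by one constraint for each type $\tau$:
$$\sum_{b,C}|C\cap\tau|\,\xi_{b,C}\le|\tau|.$$
The returned solution is still feasible. Hence a basic optimal solution $\xi$ of this smaller LP has value at least $(1-\varepsilon)\mathrm{OPT}(\mathcal J)$.

The number of positive variables of $\xi$ is at most the number of bins plus $Q$. Every bin has a positive variable, so at most $Q$ bins have more than one.

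Give bin $b$ exactly $\big\lfloor\sum_C|C\cap\tau|\,\xi_{b,C}\big\rfloor$ items of each type $\tau$. The type constraints ensure that there are enough items. The weight and cardinality in $b$ are at most the corresponding averages over its configurations, so the items fit. A bin with one positive variable loses nothing, and every other bin loses less than one item of each type. The total loss is at most $Q^2\cdot Q^{-3}$. ∎

Since $Q$ is a power of two, the types of a chain are either all valuable or all non-valuable. Call a slot *valuable* if its chain is of the first kind. Such a slot has cardinality bound $1$. The procedure $\mathsf{Fill}$ has three steps.

1. Compute a maximum-value matching of valuable items to valuable slots in which they fit.
2. Apply Lemma 4.3 to the instance $\mathcal J$ of all non-valuable items. Its bins are the boxes of the other slots, the boxes $r_b\ne(0,0)$, and the bins outside the core.
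3. Put the contents of each slot and of each box $r_b$ into the core bin it belongs to.

The result is feasible by the definition of a placement.

Consider a structured solution as in the lemma. In each chain $H$, apply Observation 3.1(2) with $t=\max_{p\in H}(\mathrm{tail}_p(x)-\mathrm{tail}_p(y))^+$. This moves the packets to distinct slots of their own chains in which they fit. By (1), the packets left over have total value at most $4\,\mathrm{def}(x,y)$. Keep the contents of the boxes $r_b$ and of the bins outside the core. These contain no valuable items.

We obtain a matching of value $V_1$ and a solution of $\mathcal J$ of value $V_2\le1$, with $V_1+V_2\ge V-4\,\mathrm{def}(x,y)$. Hence $\mathsf{Fill}$ returns value at least
$$V_1+(1-\varepsilon)V_2-1/Q\ \ge\ V-4\,\mathrm{def}(x,y)-2\varepsilon.\qquad∎$$

## 5 Chain Structure

We now prove Lemma 3.3. We start with an optimal solution and modify it in four steps. Its value never exceeds $1$, so it has fewer than $Q^3$ valuable items. Also, among any $N$ bins, some bin holds value at most $\varepsilon$.

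### 5.1 Valuable Items

Suppose there is a low bin, in which case $|A_1|=N$. Empty the bin of $A_1$ that holds the least value, and move into it all valuable items from low bins. There are fewer than $Q^3$ of them, each of weight at most $c^*/Q^3$. They fit because the emptied bin is wide and has capacity at least $c^*$.

Suppose next that some bin is neither low nor in the core. Then $|K_0|=Q^4$, and the capacity of every such bin is at most that of every bin in $K_0$. Empty the $Q^3$ bins of $K_0$ that hold the least value, at a loss of at most $1/Q$. Move each valuable item that is still outside the core into its own emptied bin.

All packed valuable items are now in the core, and the later steps preserve this. The loss so far is at most $\varepsilon+1/Q$.

### 5.2 Negligible Bundles

A *bundle* is a nonempty set consisting of all items of one sand type in one bin of $K\setminus A$. There are at most $Q^5$ bundles. A bundle $X$ in a wide bin is *negligible* if
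$$|X|\le k^*/Q^5\qquad\text{and}\qquad w(X)\le c^*/Q^8.$$
The union of all negligible bundles fits in the box $(c^*/Q^3,k^*)$.

If a negligible bundle exists, then $K_0\setminus A_2$ contains a wide bin, so $|A_2|=N$. Every bin of $A_2$ is wide, lies outside $A_1$, and is not low. Its capacity therefore exceeds $c^*/Q^3$, and its bound is at least $k^*$. Empty the bin of $A_2$ that holds the least value, and move all negligible bundles into it. The loss is at most $\varepsilon$.

### 5.3 Cutting Bundles into Packets

Discard every remaining bundle of value less than $\gamma$. This removes all bundles in bins that are not wide, since such a bundle has fewer than $Q^3$ items, each of value at most $Q^{-9}$.

Let $X$ be a surviving bundle, with item weight $w$ and item value $v$. It lies in a wide bin of $K\setminus A$, so $w(X)\le c^*$ and $|X|\le k^*$. Since $\gamma\le|X|v\le1$, every number $\rho$ with $\gamma/2<\rho v\le\gamma$ satisfies
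$$\gamma|X|/2<\rho\le|X|\qquad\text{and}\qquad\rho>Q^3/2.\tag{4}$$
As $X$ is not negligible, one of two cases applies.

- Suppose $|X|>k^*/Q^5$. Let $\rho=\kappa$, with $\kappa$ as in (P2). By (4), $k^*/(2Q^{11})<\kappa\le k^*$, so the type has a pattern under (P2).
- Otherwise $w(X)>c^*/Q^8$, and in particular $w>0$. Let $\rho=a/w$, with $a$ as in (P3). Multiplying the first part of (4) by $w$ gives $c^*/(2Q^{14})<a\le c^*$, so the type has a pattern under (P3).

In both cases the pattern has box $(\rho w,\lfloor\rho\rfloor)$. Form $\lfloor|X|/\rho\rfloor$ packets of this pattern from $X$, and discard the other items of $X$. The boxes of these packets sum to at most $(w(X),|X|)$. The number of items kept is at least
$$\big(|X|/\rho-1\big)(\rho-1)\ \ge\ |X|-\rho-|X|/\rho.$$
Thus the loss in $X$ is at most $\rho v+v(X)/\rho\le\gamma+2v(X)/Q^3$. Including the discarded bundles, this step loses at most
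$$Q^5\gamma+2/Q^3=1/Q+2/Q^3.$$

### 5.4 Sand in the Anchors

Let $T$ be the set of sand items in an anchor $b$. If $T$ is empty, set $r_b=(0,0)$. Otherwise let $w$ be the largest weight in $T$, and set
$$j=\lfloor\log_{1+\varepsilon}(w(T)/w)\rfloor,\qquad j'=\lfloor\log_{1+\varepsilon}|T|\rfloor,$$
with $j=0$ if $w=0$. Both numbers lie in $\{0,\dots,\Lambda-1\}$. Hence $r_b=(w(1+\varepsilon)^j,\lfloor(1+\varepsilon)^{j'}\rfloor)$ belongs to $\mathcal R$, and $r_b\le(w(T),|T|)$.

From each type $\tau$, keep $\lfloor|T\cap\tau|/(1+\varepsilon)\rfloor$ items of $T$. Their total weight is at most $w(T)/(1+\varepsilon)\le w(1+\varepsilon)^j$. Their number is an integer that is at most $|T|/(1+\varepsilon)\le(1+\varepsilon)^{j'}$. So they fit in $r_b$. The loss is at most $\varepsilon v(T)+Q\cdot Q^{-9}$, which sums to at most $\varepsilon+2N/Q^8$ over the anchors.

Finally, regard every non-sand item in the core as a packet under (P1). In each core bin, we replaced disjoint sets of items by boxes whose sum is at most the weight and cardinality of these sets. The solution is therefore structured. Since $Q\ge N^2$ and $N\ge16$, the total loss is at most
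$$3\varepsilon+2/Q+2/Q^3+2N/Q^8\le4\varepsilon.$$
This proves Lemma 3.3. ∎

## 6 Reduction to $\varepsilon$-Rounded Instances

**Proof of Lemma 2.3.** Delete the items that fit in no bin, and let $v_{\max}$ be the largest remaining value. Then $v_{\max}\le\mathrm{OPT}(\mathcal I)\le nv_{\max}$. For each $j=0,\dots,\lceil\log n\rceil$, build an instance as follows.

1. Divide all values by $2^jv_{\max}$, and delete the items of value less than $\varepsilon/n$.
2. Round each value down to the form $(\varepsilon/n)(1+\varepsilon)^t$, with $t$ an integer. This gives at most $\Lambda$ value classes.
3. Rank the items of each class $1,2,\dots$ by non-decreasing weight. Group the ranks $\ell$ into blocks according to $\lfloor\log_{1+\varepsilon}\ell\rfloor$. Raise each weight to the largest weight in its block.

Each class has at most $\Lambda$ blocks, so the instance is $\varepsilon$-rounded. Weights only increase, so its solutions are feasible for $\mathcal I$.

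Choose $j$ such that the scaled optimum $V^*=\mathrm{OPT}(\mathcal I)/(2^jv_{\max})$ lies in $(1/2,1]$, and let $\mathcal I'$ be the resulting instance. Then $\mathrm{OPT}(\mathcal I')\le V^*\le1$. The deletion in Step 1 and the rounding in Step 2 each lower the scaled optimum by at most $\varepsilon$.

After Step 2, some optimal solution uses a prefix $1,\dots,q$ of the ranks in each class, since a packed item can be exchanged for an unpacked item of lower rank. Let $d=\lfloor\varepsilon q\rfloor$. For $\ell\le q$, the last rank in the block of $\ell$ is less than $(1+\varepsilon)\ell$, and hence at most $\ell+d$.

For every $\ell\le q-d$, the item of rank $\ell$ with its raised weight can therefore replace the item of rank $\ell+d$ with its original weight. This loses at most an $\varepsilon$ fraction of the packed value of each class. Thus $\mathrm{OPT}(\mathcal I')\ge V^*-3\varepsilon$.

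A solution of value at least $\mathrm{OPT}(\mathcal I')-\eta$ in $\mathcal I'$ has scaled original value at least $V^*-3\varepsilon-\eta\ge(1-6\varepsilon-2\eta)V^*$. ∎

## 7 Uniform Instances (Proof of Theorem 1.2)

Consider $m\ge2$ bins with capacity $1$ and bound $k$, and items with weights in $[0,1]$. We may assume $k\le n$. We may also assume $m\le n$, since otherwise every item can have its own bin.

Apply Lemma 2.1 with $\delta=1/m$ and sum the variables over the bins. This gives numbers $\xi_C\ge0$ with $\sum_C\xi_C=m$. The quantities $y_i=\sum_{C\ni i}\xi_C$ lie in $[0,1]$ and satisfy
$$\sum_iy_iv(i)\ge(1-1/m)\,\mathrm{OPT}(\mathcal I).\tag{5}$$

### 7.1 Ordered Classes

The *size* of an item is $s(i)=\max\{w(i),1/k\}$. A multiset of total size at most $1$ fits in a bin, and every configuration has size at most $2$. An item is *small* if $s(i)\le1/m$, and *large* otherwise. We divide the items into at most $\lceil\log m\rceil+2$ ordered classes and give each item a *mass* $\mu(i)$.

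| Class | Mass $\mu(i)$ | Order |
|---|---|---|
| large, with $2^{-j-1}<s(i)\le2^{-j}$ | $2^{-j}$ | non-increasing weight |
| small, with $w(i)\le1/k$ | $1/k$ | non-increasing weight |
| small, with $w(i)>1/k$ | $w(i)$ | non-decreasing weight |

We have $s(i)\le\mu(i)\le\min\{1,2s(i)\}$, so $\mu(C)\le4$ for every configuration $C$. If $i'$ precedes $i$ in a class, then
$$\frac{w(i)}{\mu(i)}\le\frac{w(i')}{\mu(i')}\qquad\text{and}\qquad\frac1{\mu(i)}\le\frac1{\mu(i')}.\tag{6}$$
A *prefix* is an initial segment of a class. Let $D=16\lceil\log m\rceil+44$.

**Lemma 7.1.** *In polynomial time we can find configurations $C_1,\dots,C_m$, not necessarily disjoint, such that every prefix $P$ satisfies*
$$\sum_{b=1}^m\mu(C_b\cap P)\ \ge\ \sum_{i\in P}y_i\,\mu(i)-D.$$

*Proof.* Write $\mu_\xi(P)=\sum_C\xi_C\,\mu(C\cap P)$. Initially this equals $\sum_{i\in P}y_i\mu(i)$.

We work in rounds. At the start of a round, output $\lfloor\xi_C\rfloor$ copies of each $C$ and replace $\xi_C$ by its fractional part. Let $f$ be the size of the remaining support. If $f\le3$, discard $\xi$ and stop. This loses mass at most $12$ from any prefix.

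Otherwise let $\Delta=16\min\{f,m\}/f$. For each class $S$ and each integer $\ell\ge1$ with $\ell\Delta\le\mu_\xi(S)$, *protect* the shortest prefix $P$ of $S$ with $\mu_\xi(P)\ge\ell\Delta$. Since $\mu_\xi(I)\le4\min\{f,m\}$, at most $f/4$ prefixes are protected.

Consider the nonnegative vectors on the support of $\xi$ that have the same sum as $\xi$ and the same mass on every protected prefix. Replace $\xi$ by a vertex of this polytope. Its support has size at most $f/4+1\le f/2$.

A prefix whose mass was in $[\ell\Delta,(\ell+1)\Delta)$ still has mass at least $\ell\Delta$. This is trivial for $\ell=0$, and for $\ell\ge1$ the prefix contains the corresponding protected prefix. So the round loses at most $\Delta$ from any prefix.

Since $f$ at least halves in each round, the rounds with $f>m$ lose at most $32$ in total. There are at most $\log m$ other rounds with $f\ge4$, and each loses at most $16$. The total loss is at most $D$. At most $m$ configurations are output, and we pad the list with empty ones. ∎

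### 7.2 Packing the Items

For each nonempty class, with first item $i$, append $2D$ multisets to the list of Lemma 7.1, each consisting of $\lfloor1/\mu(i)\rfloor$ copies of $i$. Each of them fits in a bin and has mass at least $1/2$. We now have $m'=m+O(\log^2m)$ multisets, whose members we call *copies*. For every prefix $P$, the copies of items of $P$ have total mass at least $\sum_{i\in P}y_i\mu(i)$.

Process each class in order. Let item $i$ draw $y_i\mu(i)$ units of unused mass from copies of itself or of earlier items in its class. The prefix inequalities ensure that enough mass is available. When $i$ draws mass $t$ from a copy, we assign a fraction $t/\mu(i)$ of $i$ to that copy. The total assigned fraction of $i$ is $y_i$.

**Large items.** Within a class of large items all masses are equal. The assignment is therefore a fractional matching of large items to copies that are at least as heavy. Since the bipartite matching polytope is integral, we can find such a matching that is integral and has value at least $\sum_{i\text{ large}}y_iv(i)$. Put each matched item in the place of its copy.

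**Small items.** Let $c'_b$ and $k'_b$ be the total weight and the number of the small copies in the $b$-th multiset. By (6), the fractions assigned to a copy of $i'$ have total weight at most $w(i')$ and sum to at most $1$. Hence the following LP, in which index $0$ stands for being unpacked, has optimum at least $\sum_{i\text{ small}}y_iv(i)$:
$$
\begin{aligned}
\max\quad&\sum_{i\text{ small}}\ \sum_{b=1}^{m'}v(i)\,z_{ib}\\
\text{s.t.}\quad&\sum_{b=0}^{m'}z_{ib}=1&&(i\text{ small}),\\
&\sum_{i\text{ small}}w(i)\,z_{ib}\le c'_b,\qquad\sum_{i\text{ small}}z_{ib}\le k'_b&&(1\le b\le m'),\\
&z\ge0.
\end{aligned}
$$
In a basic optimal solution, the number of positive variables is at most the number of small items plus $2m'$. Thus at most $2m'$ items are split. Keep the assignments of the other items. Pack the split items, at most $m$ per bin, into $\lceil2m'/m\rceil=O(1)$ new bins. They fit because each has size at most $1/m$.

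We have packed value at least $\sum_iy_iv(i)$ into $m''=m+O(\log^2m)$ identical bins. Return the $m$ bins of largest value. By (5), their value is at least
$$\frac{m}{m''}\Big(1-\frac1m\Big)\mathrm{OPT}(\mathcal I)\ \ge\ \Big(1-O\Big(\frac{\log^2m}{m}\Big)\Big)\mathrm{OPT}(\mathcal I).$$
All steps are deterministic and take time $|\mathcal I|^{O(1)}$. This proves Theorem 1.2. ∎
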